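# Completion and convolution of matrix-valued radial covariances with unequal supports

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct and cross-covariances of a vector-valued random field are often specified, or allowed to be nonzero, on different sets of lags. We consider rotation-invariant lag sets in $\mathbb R^d$, $d\ge2$, each the interior of its closure, and each either bounded or the whole space. We determine all such families for which every continuous radial specification that is positive definite wherever it can be tested extends to a covariance on $\mathbb R^d$. The nonempty sets must be balls, and each cross radius must be the mean of the two marginal radii. In addition, the graph of specified pairs must be chordal, and a variable of finite radius must have mutually adjacent neighbours. This joins Rudin's extension theorem and the chordal matrix completion theorem in one criterion, and gives a converse of the former. For bounded lag sets, the same criterion decides whether process convolutions whose kernels respect the supports generate all radial covariances with those supports. When they do, two radial matrix kernels parametrize the whole class.

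**Keywords** Chordal graph · Compact support · Convolution · Cross-covariance · Extension problem

## 1 Introduction

Positive definite radial functions serve as interpolation kernels in approximation theory and as covariances in spatial statistics. With several variables, each pair comes with its own set of relevant lags. A sparse model assigns a support to each direct and cross-covariance, and a sampling design informs each of them over its own range of distances. Validity, however, is a joint property of all the entries (Genton and Kleiber 2015).

Porcu et al. (2013) built compactly supported matrix-valued radial covariances by scale mixing and by convolution. Their constructions give sufficient conditions, and they suggest two questions. For which supports does convolution give *all* valid models? For which sets of lags can a model that passes every available test of positive definiteness be continued to the whole space? The closest earlier work falls into five groups.

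1. *Constructions.* Kernel convolution is developed in Ver Hoef and Barry (1998) and Gaspari and Cohn (1999). Daley et al. (2015) give scale mixtures whose support radius varies between entries.
2. *Extension from one ball.* Krein (1940) treated an interval, and Rudin (1970) treated radial functions on a ball; see also Gneiting and Sasvári (1999). Matrix-valued versions on a common ball are studied by Porcu et al. (2024).
3. *Convolution roots.* Boas and Kac (1945) found roots with half the support on the line. In higher dimensions a single root need not exist (Ehm et al. 2004), although smooth scalar radial covariances are series of such squares (Rudin 1970).
4. *Chordal completion.* Grone et al. (1984) characterized the completable patterns of finite matrices. Bakonyi and Timotin (2011) proved an extension theorem for chordal patterns on amenable groups. Bakonyi and Woerdeman (2011) survey the subject, including Toeplitz patterns.
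5. *Sums of squares.* Rudin (1963) used the duality between extension and sums of squares to show that nonradial extension can fail. Blekherman et al. (2016) classified the varieties on which nonnegative quadratic forms are sums of squares.

This paper answers both questions for $d\ge2$ and for regular rotation-invariant lag sets that are bounded or, in the extension problem, equal to $\mathbb R^d$. The sets may have holes and any number of components. The two answers coincide for bounded sets, and both rest on the *half-sum rule* $r_{ij}=(r_{ii}+r_{jj})/2$ for the radii. The rule arises naturally when radial kernels are convolved. We show that it is also necessary: a cross radius that is smaller or larger by any amount destroys both properties.

Section 2 fixes notation. Section 3 classifies the lag sets that permit completion, and Sect. 4 deals with convolutions. The proofs are collected in the Appendix.

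## 2 Notation and background

Throughout, $d\ge2$. We write $B(r)$ for the open ball of radius $r$ about the origin, with $B(\infty)=\mathbb R^d$. Our Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For radial $f$ we regard $\hat f$ as an even function of $t=|\xi|$.

A *radial covariance* is a continuous, radial, positive definite mapping from $\mathbb R^d$ to the real symmetric $m\times m$ matrices. These are the mappings

$$C(x)=\int_{[0,\infty)}\omega(t|x|)\,\mu(dt),\qquad \omega(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t),\tag{1}$$

where $\mu$ is a uniquely determined finite measure with positive semidefinite values (Alonso-Malaver et al. 2017). Equivalently, $C=\mathcal Tc$ for an even matrix covariance $c$ on the line. Here $\mathcal T$ is the turning bands operator (Matheron 1973), which averages $c(e\cdot x)$ over unit vectors $e$:

$$\mathcal Tc(x)=\gamma_d\,r^{2-d}\int_{-r}^{r}c(s)(r^2-s^2)^{(d-3)/2}ds,\qquad r=|x|,\tag{2}$$

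with $\gamma_d>0$. By uniqueness for Abel's equation, the values of $\mathcal Tc$ on $B(r)$ determine a continuous even $c$ on $(-r,r)$.

### 2.1 Scalar functions and finite matrices

Rudin's (1970) theorem says that a continuous radial function on $B(2\rho)$ that defines a positive definite kernel on $B(\rho)$ extends to a radial covariance.

A graph is *chordal* if every cycle of length at least four has a chord. Suppose that a real symmetric matrix is specified on the diagonal and on the edges of a chordal graph, and that its fully specified principal submatrices are positive semidefinite. Then it has a positive semidefinite completion (Grone et al. 1984).

The second theorem does not explain the first. The graph joining points of $\mathbb R^d$ at distance less than $2\rho$ is not chordal.

### 2.2 Lag patterns

A *pattern* is a family $\Omega=(\Omega_{ij})_{i,j=1}^m$ of rotation-invariant subsets of $\mathbb R^d$ such that

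- $\Omega_{ij}=\Omega_{ji}$ and $0\in\Omega_{ii}$;
- each $\Omega_{ij}$ is the interior of its closure;
- each $\Omega_{ij}$ is either bounded (possibly empty) or equal to $\mathbb R^d$.

The second requirement excludes artefacts such as the removal of a single sphere. The pattern is *bounded* if all its sets are.

A *partial covariance* on $\Omega$ is a family of continuous radial functions $\varphi_{ij}=\varphi_{ji}:\Omega_{ij}\to\mathbb R$ such that

$$\big[\varphi_{i_ki_l}(x_k-x_l)\big]_{k,l=1}^n\succeq0\tag{3}$$

for every finite list of sites $x_k$ and labels $i_k$ with $x_k-x_l\in\Omega_{i_ki_l}$ for all $k,l$. We call $\Omega$ *completable* if every partial covariance on it is the restriction of a radial covariance.

Asking for a radial completion costs nothing. Suppose that some second-order field, stationary or not, has the prescribed covariances. Averaging its covariance kernel by a translation-invariant mean, and then over the orthogonal group, gives a radial completion.

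## 3 Completion of partially specified multivariate models

### 3.1 The classification

**Theorem 1** *Let $d\ge2$. A pattern $\Omega$ is completable if and only if there are $\rho_1,\dots,\rho_m\in(0,\infty]$ and a graph $\mathcal G$ on $\{1,\dots,m\}$ such that*

(i) *$\Omega_{ij}=B(\rho_i+\rho_j)$ when $i=j$ or $i$ is adjacent to $j$, and $\Omega_{ij}=\emptyset$ otherwise;*

(ii) *if $\rho_i<\infty$, then any two neighbours of $i$ are adjacent;*

(iii) *$\mathcal G$ is chordal.*

The criterion does not depend on $d$. Rudin's theorem is the case $m=1$, and the condition of Grone et al. is what remains when all radii are infinite.

For a bounded pattern, (ii) makes $\mathcal G$ a disjoint union of complete graphs. The variables then split into groups, with the half-sum rule inside each group and nothing specified between groups. Within a group, these are exactly the lags that arise when variable $i$ is observed on $B(\rho_i)$.

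We do not treat $d=1$, or unbounded lag sets other than $\mathbb R^d$.

### 3.2 Scalar and bivariate cases

**Corollary 2** *Let $d\ge2$.*

(a) *A bounded pattern with $m=1$ is completable if and only if it is a ball.*

(b) *A bivariate pattern with $\Omega_{ii}=B(r_i)$, $0<r_i\le\infty$, and $\Omega_{12}\ne\emptyset$ is completable if and only if $\Omega_{12}=B((r_1+r_2)/2)$.*

Part (a) is a converse of Rudin's theorem. Part (b) excludes the cross radii $\min(r_1,r_2)$, $\sqrt{r_1r_2}$ and $\max(r_1,r_2)$ when $r_1\ne r_2$ are finite. It also shows that, once a marginal model is fixed at all lags, the tests (3) cannot in general certify a cross-covariance fitted on a bounded set of lags.

When the cross radius is too small, the failure is severe. Our example has a nonzero cross-covariance, yet its marginals force the two fields to be uncorrelated. Shrinking the cross-covariance by a positive factor therefore cannot repair it.

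## 4 Convolution models with compact support

The next result describes every compactly supported radial covariance, with no validity constraint left to check.

**Theorem 3** *Let $d\ge2$ and $0<\rho_i<\infty$. A mapping $C$ is a radial covariance with $C_{ij}(x)=0$ for $|x|\ge\rho_i+\rho_j$ if and only if*

$$C=U*U^{\mathsf T}-\sum_{k=1}^d\partial_kV*\partial_kV^{\mathsf T},\tag{4}$$

*where $U\in L^2$ and $V\in H^1$ are real radial $m\times m$ functions whose $i$th rows are supported in $\overline{B(\rho_i)}$.*

The Gaussian field is $U*W_0+\sum_k\partial_kV*W_k$, with independent $m$-variate white noises $W_0,\dots,W_d$. In particular, every valid Askey or Buhmann mixture of the kind proposed by Porcu et al. (2013) is a process convolution with half the support. We do not claim closed forms for the kernels.For $p\in L^2(\mathbb R^d;\mathbb R^m)$ put

$$(p\star p)_{ij}(x)=\int p_i(x+y)\,p_j(y)\,dy.$$

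We say that $p$ *fits* $\Omega$ if $\operatorname{supp}p_i-\operatorname{supp}p_j\subset\overline{\Omega_{ij}}$ for all $i,j$. The kernels need not be radial, concentric or connected. A *convolution model on $\Omega$* is a mixture

$$C=\int p\star p\;Q(dp),\qquad\int\|p\|_2^2\,Q(dp)<\infty,\tag{5}$$

where the Borel measure $Q$ is carried by kernels that fit $\Omega$.

Let $\mathcal P(\Omega)$ be the class of compactly supported radial covariances with $C_{ij}=0$ outside $\Omega_{ij}$.

**Theorem 4** *Let $d\ge2$ and let $\Omega$ be a bounded pattern. The following are equivalent.*

(a) *Every member of $\mathcal P(\Omega)$ is a convolution model on $\Omega$.*

(b) *Every member of $\mathcal P(\Omega)$ is a sum of at most $m(d+1)$ terms $p\star p$, each with $p$ fitting $\Omega$.*

(c) *$\Omega$ is completable.*

(d) *There are $\rho_i\in(0,\infty)$ and a partition of the variables such that $\Omega_{ij}=B(\rho_i+\rho_j)$ within each group and $\Omega_{ij}=\emptyset$ between groups.*

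Every other bounded pattern thus supports a valid model that no mixture of fitting kernels can reach. That model still has a representation (4) with large enough radii, but it vanishes outside $\Omega$ only through cancellation.

## Appendix

### Proofs

We use three standard facts (Hörmander 1983, Theorems 7.3.1, 16.3.10 and 4.3.3).

**(F1)** If $f$ is even and entire with $|f(z)|\le K(1+|z|)^Ne^{\rho|\operatorname{Im}z|}$, then $f(|\xi|)$ is the transform of a radial distribution supported in $\overline{B(\rho)}$. This is the Paley–Wiener–Schwartz theorem, since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^d$.

**(F2)** Let $u,v$ be compactly supported distributions with $\hat v/\hat u$ entire. Suppose that, within a fixed distance of every real $\xi$, $|\hat u|$ somewhere exceeds a fixed negative power of $2+|\xi|$. Then $v=u*q$ with $q$ compactly supported (Ehrenpreis' theorem).

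**(F3)** For nonzero compactly supported distributions, $\operatorname{conv}\operatorname{supp}(u*q)=\operatorname{conv}\operatorname{supp}u+\operatorname{conv}\operatorname{supp}q$.

In applying (F2), note that an entire function vanishing on the real sphere $|\xi|=\lambda>0$ vanishes on its connected complexification. It is therefore divisible by $\zeta\cdot\zeta-\lambda^2$.

We write $\kappa(x)=e^{-|x|}(w*w)(x)$, where $w\ge0$ is a nonzero radial test function with support as small as needed. Its transform is the convolution of a multiple of $(1+t^2)^{-(d+1)/2}$ with $\hat w^2$, so $\hat\kappa\asymp(1+t)^{-d-1}$. We also put $\langle C,\varphi\rangle=\sum_{i,j}\int C_{ij}\varphi_{ij}\,dx$.

*Proof of Theorem 3.* The right-hand side of (4) is continuous and has the stated supports. Its transform is $\hat U\hat U^{\mathsf T}+t^2\hat V\hat V^{\mathsf T}\succeq0$, so it is a radial covariance.

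Conversely, given $C$, set $c(s)=\int_{\mathbb R^{d-1}}C(s,y)\,dy$. Its one-dimensional transform is $\hat C(t)\succeq0$, so $c$ is the covariance of a real stationary process $X$ on the line. Let $\mathcal H_s$ be the closed span of all $X_j(s')$ with $s'\le s-\rho_j$. The support condition gives

$$X_i(0)\in\mathcal H_{\rho_i},\qquad X_i(0)\perp\mathcal H_{-\rho_i}.\tag{6}$$

By stationarity, $\bigcap_s\mathcal H_s=\{0\}$.

Apply Wold's decomposition (Rozanov 1967, Chap. III) to the process $(X_j(s-\rho_j))_j$. It gives $X(s)=\int K(s-s')\,dW(s')$, where $W$ has at most $m$ components and its increments up to time $s$ span $\mathcal H_s$. We may take $K$ real, because conjugation commutes with shifts and preserves every $\mathcal H_s$. Pad $K$ with zero columns to make it square. By (6), its $i$th row is supported in $[-\rho_i,\rho_i]$.

Write $\hat K(t)=\alpha(t)+it\beta(t)$, with $\alpha,\beta$ even, entire and real on $\mathbb R$. Their $i$th rows are $O(e^{\rho_i|\operatorname{Im}z|})$. The real part of $\hat C=\hat K\hat K^*$ reads

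$$\hat C=\alpha\alpha^{\mathsf T}+t^2\beta\beta^{\mathsf T}.$$

This is a matrix form of the classical splitting of a polynomial that is nonnegative on a half-line, which Schweiger (2022) used for finite-range fields. Define $\hat U=\alpha(|\xi|)$ and $\hat V=\beta(|\xi|)$. The supports follow from (F1). Since $\hat C$ is integrable on $\mathbb R^d$, we have $U\in L^2$ and $V\in H^1$. ∎

The following duality is in the spirit of Rudin (1963).

**Lemma A** *Let $\varphi_{ij}=\varphi_{ji}$ be continuous and radial on $\Omega_{ij}$. Suppose that $\langle C,\varphi\rangle\ge0$ for all $C\in\mathcal P(\Omega)$ with $\operatorname{supp}C_{ij}\subset\Omega_{ij}$. Then $\varphi$ extends to a radial covariance.*

*Proof.* Let $E$ be the space of continuous symmetric matrix functions on $[0,\infty)$ that are $O(\hat\kappa)$, with the pointwise semidefinite order. Consider the subspace of transforms $\hat C\in E$ of continuous radial $C$ whose entries have compact support in $\Omega_{ij}$. It contains the order unit $\hat\kappa I$, and $\hat C\mapsto\langle C,\varphi\rangle$ is positive on it. By M. Riesz's theorem this functional extends positively to $E$.

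On functions $F=o(\hat\kappa)$ the extension equals $\int\operatorname{tr}(F\,d\mu)$, for a measure $\mu$ with positive semidefinite values. Take $C=(w_\eta*w_\eta)I$, where $w_\eta$ is a radial mollifier, and let $\eta\to0$. Fatou's lemma shows that $\operatorname{tr}\mu$ has mass at most $\operatorname{tr}\varphi(0)$. The covariance (1) defined by $\mu$ agrees with $\varphi$ against all radial symmetric test functions supported in $\Omega$, and hence on $\Omega$. ∎

*Proof of Theorem 1, sufficiency.* Let $\varphi$ be a partial covariance. First suppose that $\mathcal G$ is complete and all radii are finite. A covariance $C$ as in Lemma A satisfies the hypothesis of Theorem 3 with some radii $\rho_i'<\rho_i$. It is thus a finite sum of terms $p\star p$ with $\operatorname{supp}p_i\subset\overline{B(\rho_i')}$. Each term satisfies

$$\langle p\star p,\varphi\rangle=\sum_{i,j}\iint p_i(x)\,\varphi_{ij}(x-y)\,p_j(y)\,dx\,dy\ge0\tag{7}$$

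by (3) and continuity. Lemma A gives the extension.

If $\mathcal G$ is complete and some radii are infinite, replace those radii by $L$ and let $L\to\infty$. The resulting extensions have the same diagonal entries near the origin, so they are uniformly bounded and equicontinuous. A locally uniform subsequential limit extends $\varphi$.

In general, let $N_i$ consist of $i$ and its neighbours. For $\rho_i<\infty$ this is a clique, by (ii). If $j\in N_i$ also has finite radius, then $N_j=N_i$. Two distinct cliques of this kind therefore share only vertices of infinite radius, whose entries are already specified everywhere. We can thus extend $\varphi$ on each of them separately.

Every clique of $\mathcal G$ now carries a radial covariance on $\mathbb R^d$, and these agree on overlaps. Let $\mu_{ij}$ be the measures in (1), and put $\sigma=\sum_i\mu_{ii}$. For $\sigma$-almost every $t$, the partial matrix $[d\mu_{ij}/d\sigma]$ is positive semidefinite on each clique. By (iii) and Grone et al. (1984) it has a positive semidefinite completion. The completion of least Frobenius norm is bounded and measurable in $t$. Inserting it in (1) gives the required covariance. ∎

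### Two tools for necessity

Call a continuous radial symmetric $\varphi$, defined on all of $\mathbb R^d$, *positive on $\overline\Omega$* if (3) holds whenever $x_k-x_l\in\overline{\Omega_{i_ki_l}}$ for all $k,l$. We work with the following consequence of completability.

**(W)** Every $\varphi$ that is positive on $\overline\Omega$ agrees on $\Omega$ with a radial covariance.

Property (W) passes to subsets of the variables, as one sees by padding with zeros.

**Lemma B** *If $\Omega$ is bounded and satisfies* (W)*, then every $C\in\mathcal P(\Omega)$ is a convolution model on $\Omega$. In particular,*

$$\hat C(\xi)=\int\hat p(\xi)\hat p(\xi)^*\,Q(dp)\qquad\text{for all }\xi\in\mathbb R^d.\tag{8}$$

*Proof.* Let $\mathcal K$ be the convex cone generated by the $O(d)$-averages of $p\star p$, where $p$ is a vector of finitely supported real measures that fits $\Omega$. It lies in the radial symmetric part of the Sobolev space $H^{-d}$.

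If $C$ were outside the closure of $\mathcal K$, there would be a radial symmetric $\varphi\in H^d$ that is nonnegative on $\mathcal K$ and has $\langle C,\varphi\rangle<0$. Such a $\varphi$ is continuous and positive on $\overline\Omega$. Then (W) and (1) give $\langle C,\varphi\rangle=\int\operatorname{tr}(\hat C\,d\mu)\ge0$, a contradiction.

Thus $C$ is an $H^{-d}$-limit of members of $\mathcal K$. Convolve these with $w_\eta*w_\eta$ and let $\eta\to0$ slowly. This gives measures $Q_n$ on $L^2$ such that $\int p\star p\,dQ_n\to C$ uniformly, carried by kernels for which $\operatorname{supp}p_i-\operatorname{supp}p_j$ lies within distance $1/n$ of $\overline{\Omega_{ij}}$. After translating and rescaling, the kernels are supported in a fixed ball and have $\|p\|_2=1$. The masses of $Q_n$ then tend to $\operatorname{tr}C(0)$.

By Lévy's continuity theorem there are $R_k$ such that

$$\int\!\!\int_{|\xi|>R_k}|\hat p|^2\,d\xi\,Q_n(dp)\le4^{-k}\qquad\text{for all }n,k.$$

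The unit vectors supported in the fixed ball with $\int_{|\xi|>R_k}|\hat p|^2\le2^{-k}$ for all $k\ge k_0$ form a compact set, by the Kolmogorov–Riesz criterion. Its complement has $Q_n$-measure at most $2^{1-k_0}$. Hence a subsequence of $(Q_n)$ converges weakly to some $Q$.

The map $p\mapsto(p\star p)(x)$ is bounded and continuous on the unit sphere, so (5) holds. Each of the support conditions defines a closed subset of $L^2$, so $Q$-almost every kernel fits $\Omega$. Fubini's theorem gives (8). ∎

Let $r_{ij}=\sup\{|x|:x\in\Omega_{ij}\}$, with $r_{ij}=0$ when the set is empty. A mesh $h>0$ will always be chosen so that no $r_{ij}$ lies in $\{h,2h,\dots\}$.

**Lemma C** *Let $u$ be an even sequence of real symmetric matrices on $\mathbb Z$. Suppose that $[u_{i_ki_l}(n_k-n_l)]\succeq0$ for every list with $|n_k-n_l|h<r_{i_ki_l}$ for all $k,l$. Put*

$$c^\eta(s)=\sum_nu(n)\,(1-|s-nh|/\eta)_+ .$$

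*Then $\mathcal Tc^\eta$ is positive on $\overline\Omega$ for all small $\eta>0$.*

*Proof.* Take a list with $x_k-x_l\in\overline{\Omega_{i_ki_l}}$ and a unit vector $e$, and set $s_k=e\cdot x_k$. For $y\in[0,h)$, retain the indices $k$ with $s_k\in y+n_kh+[0,\eta)$ for some integer $n_k$. Retained indices satisfy $|n_k-n_l|h<r_{i_ki_l}+\eta$. For small $\eta$, independent of the list, this forces $|n_k-n_l|h<r_{i_ki_l}$.

Let $M_y$ have entries $u_{i_ki_l}(n_k-n_l)$ on retained indices and zeros elsewhere. Then $M_y\succeq0$, and

$$\big[c^\eta_{i_ki_l}(s_k-s_l)\big]=\eta^{-1}\int_0^hM_y\,dy\succeq0.$$

Now average over $e$. ∎

Under (W), Lemma C yields a stationary process $X$ on the line whose even covariance $\psi$ satisfies $\mathcal T\psi=\mathcal Tc^\eta$ on $\Omega$. By the remark after (2),

$$\psi_{ij}(nh)=u_{ij}(n)\qquad\text{if }\Omega_{ij}\text{ is a ball and }|n|h<r_{ij}.\tag{9}$$

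### Proof of Theorem 1, necessity

We show that (W) implies (i)–(iii). A nonempty bounded $\Omega_{ij}$ that is not a ball has a *gap*: a radius $g\in(0,r_{ij})$ whose sphere misses $\overline{\Omega_{ij}}$. This is because $\Omega_{ij}$ is the interior of its closure.

**Step 1: each $\Omega_{ii}$ is a ball.** Take $m=1$, and suppose that $\Omega$ is bounded and has a gap $g$. Choose a nonzero real radial test function $\theta$, supported in $\Omega\cap\{|x|>g\}$, with integral zero. Take $\kappa$ supported in $\Omega\cap B(g)$.

Since $\theta(0)=0$, the transform $\hat\theta$ takes negative values. The ratio $-\hat\theta/\hat\kappa$ vanishes at zero and at infinity, so it attains a maximum $A>0$ at some $\lambda>0$. Thus

$$C=A\kappa+\theta\in\mathcal P(\Omega),\qquad\hat C(\lambda)=0.$$

By (8) and continuity, $Q$-almost every $p$ has $\hat p=0$ on the sphere $|\xi|=\lambda$.

Fix such a $p$, with support $S$. We argue as for non-radiating sources of the Helmholtz equation. By (F2), $p=(\Delta+\lambda^2)v$ with $v$ real and compactly supported. Off $S$ the function $v$ is real analytic. It therefore vanishes on the unbounded component $E$ of $\mathbb R^d\setminus S$.

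We claim that any sphere of radius $g$ that misses $S$ lies in $E$. For some $\eta\in(0,g)$, no distance within $S$ belongs to $[g-\eta,g+\eta]$. Divide $S$ into the classes of points joined by chains with steps at most $\eta$. These are finitely many disjoint compact sets, each of diameter less than $g$. The sphere is connected and is not contained in the convex hull of any class, so no class separates it from infinity. Finitely many disjoint compact sets in $\mathbb R^d$ cannot jointly separate two points unless one of them does (the Phragmén–Brouwer property). This proves the claim.

The sphere of radius $g$ about a point of $S$ misses $S$, and so it misses $\operatorname{supp}v$. By symmetry, the sphere of radius $g$ about a point of $\operatorname{supp}v$ misses $S$, and so it also misses $\operatorname{supp}v$. Hence $v\star v$ vanishes near $|x|=g$, and

$$1_{B(g)}\,(p\star p)=(\Delta+\lambda^2)^2\big[1_{B(g)}\,(v\star v)\big].$$

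The transform of the left-hand side vanishes on $|\xi|=\lambda$. Integrating against $Q$ gives $A\hat\kappa(\lambda)=0$, which is false.

From now on we write $\Omega_{ii}=B(2\rho_i)$, with $0<\rho_i\le\infty$. In Steps 2–4 we take $m=2$ and $R=r_{12}>0$.

**Step 2: $R\ge\rho_1+\rho_2$.** The idea comes from the sharpness of the periodicity theorem of Fine and Wilf (1965).

Suppose that $R<\rho_1+\rho_2$. Fix distinct finite $\ell_i\in(0,2\rho_i)$ with $\ell_1+\ell_2>2R$. For small $h$, the prime number theorem provides distinct odd primes $n_i\sim\ell_i/h$. With $M=\lfloor R/h\rfloor$ we then have

$$n_ih<2\rho_i,\qquad2M+1<n_1+n_2.$$

For small $h$ there is also an integer $k_0\in[1,M]$ such that the sphere of radius $k_0h$ lies in $\Omega_{12}$.

Join two points of $D=\{-M,\dots,M\}$ when they differ by $n_1$ or $n_2$. Modulo $n_1+n_2$, this is a proper subgraph of the cycle $k\mapsto k+n_1$, so it is a union of paths. There is therefore a function $f:D\to\{0,\pm1\}$, supported on the path through $k_0$, with $f(k_0)=1$ and

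$$f(k+n_1)=f(k),\qquad f(k+n_2)=-f(k)\tag{10}$$

whenever both arguments lie in $D$.

We can make $f$ even. If the path is disjoint from its reflection, add $f(-k)$ to $f(k)$. Otherwise the reflection fixes a vertex or reverses an edge of the path. Edges have odd length, so the path contains $0$. Then $f(k)$ and $f(-k)$ both solve (10) and agree at $0$, so they coincide.

Put $A=\sqrt{n_1n_2}$. Define $u_{11}(jn_1)=A$ and $u_{22}(jn_2)=(-1)^jA$ for $j\in\mathbb Z$, and $u_{12}=f$ on $D$. All other values are zero.

To check the hypothesis of Lemma C, enlarge the sites of the two variables to the integer intervals $I_1,I_2$ that they span. We still have $I_1-I_2\subset D$. By (10), the quadratic form is unchanged when the coefficients on $I_1$ are folded onto its first $n_1$ sites, and those on $I_2$ are folded, with alternating signs, onto its first $n_2$ sites. For folded coefficients $a,b$ the form is

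$$A|a|^2+A|b|^2+2\sum_{k,l}a_kb_lf(k-l).$$

This is nonnegative because $|f|\le1$.

By (9), $X_1(s+n_1h)=X_1(s)$ and $X_2(s+n_2h)=-X_2(s)$. Since $n_1$ is odd, a shift by $n_1n_2h$ gives $\psi_{12}=-\psi_{12}$. Thus $\mathcal Tc_{12}^\eta=0$ on $\Omega_{12}$ for every small $\eta$. Divide (2) by $\eta$ and let $\eta\to0$ to obtain

$$\sum_{|k|h<r}f(k)\,(r^2-k^2h^2)^{(d-3)/2}=0$$

for $r\ne k_0h$ near $k_0h$. The terms with $|k|<k_0$ are analytic near $k_0h$ and sum to zero on its left, hence also on its right. It follows that $2f(k_0)=0$, a contradiction.

If either $\rho_i$ is infinite, we conclude that $\Omega_{12}=\mathbb R^d$. In Steps 3 and 4 we may therefore assume $\rho:=\rho_2\le\rho_1<\infty$.

**Step 3: $\Omega_{12}$ is a ball.** Suppose that it is bounded and has a gap $g$. Since $R\ge2\rho$ and $0<g<R$, there is a sphere of radius $b$ in $\Omega_{12}$ with

$$\tau:=b-\rho>|g-\rho|.$$

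Consider the open rotation-invariant set

$$\Sigma=\{y:\ y-z\notin\overline{\Omega_{12}}\ \text{for some }z\text{ with }|z|=\rho\}.$$

It contains the points with $|y|=|g-\rho|$, so it meets $B(\tau)$.

The positive zeros of $\omega(bt)$ are simple and have counting function $bt/\pi+O(1)$. Split them into two sets with counting functions $\rho t/\pi+O(1)$ and $\tau t/\pi+O(1)$. Let $G$ and $H$ be the products of $1-z^2/\lambda^2$ over the respective sets, so that $\omega(bz)=G(z)H(z)$.

We have $\int_0^\infty\log|1-z^2/t^2|\,dt=\pi|\operatorname{Im}z|$. Integration by parts against the counting function therefore gives, for $|\operatorname{Im}z|\ge1$,

$$\big|\log|G(z)|-\rho|\operatorname{Im}z|\big|\le K\int_0^\infty\frac{\min(t,1)\,|z|^2}{t\,|t^2-z^2|}\,dt=O\big(\log(2+|z|)\big).\tag{11}$$

Since $|G(z)|$ increases with $|\operatorname{Im}z|$, the resulting upper bound on $|G|$ holds on all of $\mathbb C$. The same statements hold for $H$, with $\tau$ in place of $\rho$. After moving finitely many factors from $G$ to $H$, we may assume that $G(t)=O(t^{-d-2})$ as $t\to\infty$.

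For a positive zero $\lambda$ of $H$, define radial distributions by

$$\hat G_\lambda=(t^2-\lambda^2)G,\qquad\hat H_\lambda=H/(t^2-\lambda^2).$$

By (F1) and (11), $G_\lambda\in L^2$ is supported in $\overline{B(\rho)}$ and in no smaller ball. Its support thus contains the sphere of radius $\rho$. We claim that

$$H_\lambda=0\quad\text{on }\Sigma.\tag{12}$$

Let $w$ be a radial mollifier with small support. For large $A$, the matrix

$$\hat C=\begin{pmatrix}A\hat\kappa&\omega(bt)\,\hat w\\ \omega(bt)\,\hat w&\hat G_\lambda^{\,2}\end{pmatrix}$$

is positive semidefinite, because $\hat H_\lambda\hat w$ decreases rapidly. The entry $C_{12}$ is a mollified uniform measure on the sphere of radius $b$. Hence $C\in\mathcal P(\Omega)$, and Lemma B applies.

By (8), for almost every $p$ the function $\hat p_2$ vanishes on all zero spheres of $\hat G_\lambda$. These zeros are real and simple, so $\hat p_2/\hat G_\lambda$ is entire. The lower bound in (F2) follows from $|\hat G_\lambda|=|\omega(bt)|/|\hat H_\lambda|$ and the asymptotics of Bessel functions. Thus $p_2=G_\lambda*q$ with $q$ compactly supported.

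The support of $p_2$ has diameter at most $2\rho$. By (F3), $q$ is supported in at most one point $x$, so $\hat q=P(\xi)e^{-ix\cdot\xi}$ for a polynomial $P$. Equation (8) gives $\int|P(\xi)|^2\,dQ=1$ for almost all $\xi$. Integrating against $(1+|\xi|)^{-d-1}$ shows that $P$ is constant for almost every $p$. Hence $p_2=\gamma\,G_\lambda(\cdot-x)$, where $\gamma$ and $x$ are measurable functions of $p$ and $\int\gamma^2dQ=1$. (Put $x=0$ when $\gamma=0$.)

Dividing the off-diagonal entry of (8) by $\hat G_\lambda$ now gives

$$H_\lambda*w=\int\gamma\,p_1(\cdot+x)\,Q(dp)\qquad\text{in }L^2.$$

When $\gamma\ne0$, the support of $p_2$ contains the sphere of radius $\rho$ about $x$. Since $p$ fits $\Omega$, the function $p_1(\cdot+x)$ then vanishes on $\Sigma$. Letting $w$ tend to the point mass at the origin proves (12).

Finally, take a nonzero radial test function $v$ supported in $\Sigma\cap B(\tau)$. For every $N$,

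$$|\hat v(z)G(z)|=O\big((1+|z|)^{-N}e^{b|\operatorname{Im}z|}\big).$$

On large circles passing midway between its zeros, $|\omega(bz)|$ is at least a constant times $|z|^{-(d-1)/2}e^{b|\operatorname{Im}z|}$. So $\hat v/H=\hat vG/\omega(b\,\cdot)$ tends to zero on these circles, and the residue theorem gives

$$\hat v=\sum_\lambda a_\lambda\hat H_\lambda,\qquad a_\lambda=\frac{2\lambda\,\hat v(\lambda)G(\lambda)}{b\,\omega'(b\lambda)}.$$

The coefficients decrease faster than any power of $\lambda$. By the maximum principle, the $\hat H_\lambda$ are bounded on $\mathbb R$ by a single polynomial. Hence $v=\sum a_\lambda H_\lambda$ as tempered distributions. By (12), $v$ vanishes on $\Sigma$, a contradiction.

**Step 4: $R\le\rho_1+\rho_2$.** Suppose that $\Omega_{12}=B(R)$ with $\rho_1+\rho_2<R\le\infty$. Put $n_i=\lceil2\rho_i/h\rceil$ and $M=\lceil(n_1+n_2)/2\rceil$, with $h$ so small that $(M+1)h<R$. Define

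$$u_{ii}(n)=1_{\{n=0\}},\qquad u_{12}(n)=(n_1n_2)^{-1/2}\,1_{\{|n|\le M\}}.$$

A list in Lemma C has at most $n_i$ distinct sites with label $i$. After repetitions are merged, its cross block has Frobenius norm at most one. So the lemma applies.

By (9), the variables $Y_i(k)=n_i^{-1/2}\sum_{j=0}^{n_i-1}X_i((k+j)h)$ have unit variance. Let $k=M-n_1+1$. Both $Y_1(k-1)$ and $Y_1(k)$ have covariance one with $Y_2(0)$, since all the lags involved lie in $[-M,M]$. They are therefore equal, and stationarity gives $Y_1(k+1)=Y_1(k)$. But by (9) the covariance of $Y_1(k+1)$ with $Y_2(0)$ is $1-1/(n_1n_2)$. This contradiction completes the proof of (i).

**Step 5: condition (ii).** Suppose that $\rho_2<\infty$ and that $1$ and $3$ are nonadjacent neighbours of $2$. Choose $h<\min(\rho_1,\rho_3)$ so that $n=\lceil2\rho_2/h\rceil$ is odd. Define

$$u_{22}(k)=1_{\{k=0\}},\quad u_{11}(k)=1,\quad u_{12}(k)=n^{-1/2},$$
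$$u_{33}(k)=(-1)^k,\quad u_{23}(k)=(-1)^kn^{-1/2},\quad u_{13}(k)=0.$$

A list in Lemma C omits label $1$ or label $3$, and its sites with label $2$ lie among $n$ consecutive integers. Its matrix is a covariance matrix: take independent standard variables at those $n$ sites, their normalized sum for label $1$, and $(-1)^k$ times their normalized alternating sum for label $3$ at site $k$.

By (9), the $(1,2)$ and $(2,3)$ covariances of $X$ are prescribed for $|k|\le(n+1)/2$. Let $I$ be either of the blocks of $n$ consecutive integers starting at $k_0=-(n+1)/2$ and at $k_0+1$. Comparing variances and covariances gives

$$X_1(0)=n^{-1/2}\sum_{k\in I}X_2(kh),\qquad X_3(0)=n^{-1/2}\sum_{k\in I}(-1)^kX_2(kh).$$

Subtract the identities for the two blocks. The first gives $X_2(k_0h)=X_2((k_0+n)h)$. Since $n$ is odd, the second gives $X_2(k_0h)=-X_2((k_0+n)h)$. This is impossible for variables of unit variance.

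**Step 6: condition (iii).** Restrict to the variables of a chordless cycle of length at least four. As in the matrix case, take constant functions: $1$ on the diagonal, $-1$ on one edge, and $1$ on the other edges. Every list involves one label or two adjacent labels, so this $\varphi$ is positive on $\overline\Omega$. Following the cycle in a field $Z$ that completes it gives $Z_i(0)=-Z_i(0)$, again contradicting unit variance. ∎

*Proof of Theorem 4.* Theorem 1 shows that (c) and (d) are equivalent. Under (d), apply Theorem 3 to each group. The columns of $U,\partial_1V,\dots,\partial_dV$ then give (b). Clearly (b) implies (a).

Assume (a), and let $\varphi$ be positive on $\overline\Omega$. Then (7) holds for every $p$ that fits $\Omega$, so $\langle C,\varphi\rangle\ge0$ for all $C\in\mathcal P(\Omega)$. Lemma A gives (W), and Steps 1–5 give (d). ∎
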